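# Sharp Limits on the Loss of Light Phase-Resetting through Phase Dispersion: the First Harmonic in Mean-Field Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far phase dispersion can reduce the first harmonic of the collective phase response curve in the mean-field Kuramoto model with noise. No moment closure is used. We consider infinitesimal pulses, received by all cells, in a linearly stable rotating state with phase coherence $R$. Let $f_1$ be the ratio of the collective to the cellular first-harmonic amplitude. If the natural frequencies are symmetric about the collective frequency, we prove that $f_1\ge\max(R,1/\sqrt2)$ at every noise level. Noise-free examples show that this is optimal for every $R$. If the frequencies are unimodal but may be skewed, the infimum of $f_1$ over distributions and noise levels is $(\pi+o(1))/\log(1/R)$ as $R\to0$. In the limit, the noise-free populations attaining this rate lose the first harmonic and keep all other harmonics at full amplitude. This reverses the re-weighting predicted by reduced models of the circadian clock.

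## Introduction

The mammalian circadian clock is a population of coupled cellular oscillators, and its response to light depends on how their phases are arranged. A long-standing rule of thumb holds that a weaker rhythm is easier to shift [1, 2]. Seasonal experiments point the other way: long days spread the cellular phases, yet they reduce the shift caused by a light pulse [3].

Hannay, Forger and Booth [4] offered two explanations. The first is a re-weighting of the harmonics of the cellular phase response curve (PRC). Under their $m^2$ ansatz, dispersion damps the higher harmonics and multiplies the first by $\frac12(R^3+1/R)$. This factor is never below $0.87$, and it diverges as $R\to0$. The second explanation is a change in the coupling between light-sensing and non-sensing cells. To separate the two, one needs to know how much of the response dispersion alone can remove.

Earlier results treat particular populations. Kawamura et al. [5] derived an adjoint formula for identical noisy oscillators. For Cauchy frequencies without noise, the Ott–Antonsen reduction [6] gives the factor $\frac12(R+1/R)$ [7, 8, 9]. The effect of skewed frequencies on the susceptibility to a periodic force was studied in [10]. We know of no earlier bound on the phase response that is uniform over frequency distributions and noise levels.

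Our results concern weak pulses and stable states of the mean-field model, and they come in three parts. First, symmetric dispersion can remove at most about $29\%$ of the first harmonic. For fully locked noise-free populations this reduces to $R\ge1/\sqrt2$, which follows from the stability condition in [11] (see also [12]). The new content is that the constant survives drifting cells and arbitrary noise. Second, unimodal dispersion can reduce the first harmonic at most logarithmically in $R$, and we find the optimal constant. Third, we construct stable skewed populations that attain this rate. Their drifting cells screen the stimulus as a dielectric screens a charge. The analogy between oscillator populations and plasmas goes back to [13].

## Results

### Formulation of the Model

#### Circadian Model

We study the continuum limit of one population of the model in [4], with an arbitrary frequency distribution $g$:

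$$d\phi=\big(\omega+\operatorname{Im}[KZe^{-i\phi}]\big)dt+\sqrt{2D}\,dB_t .$$

Here $K>0$, $D\ge0$, the Brownian motions of different cells are independent, and $Z$ is the population mean of $e^{i\phi}$. Consider a uniformly rotating state with $|Z|=R>0$. We pass to the rotating frame and choose the unit of time so that $KZ=KR=1$. Thus $\omega$ now denotes the detuning from the collective frequency.

Let $M=C+iS$ be the stationary mean of $e^{i\phi}$ for one cell with drift $\omega-h\sin\phi$. Subscripts on $M$, $C$ and $S$ denote partial derivatives, evaluated at $h=1$. Self-consistency and scale invariance give

$$\int C\,dg=R,\qquad \int S\,dg=0,\qquad M_h=-\omega M_\omega-DM_D. \tag{1}$$

For $D=0$, locked cells sit at their attracting phases and drifting cells have their stationary density. Then $M=W+i\omega$, where

$$W=\sqrt{1-\omega^2}\quad(|\omega|\le1),\qquad W=-i\nu,\ \ \nu=\operatorname{sgn}(\omega)\sqrt{\omega^2-1}\quad(|\omega|>1).$$

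When $D=0$ we assume that $g$ has a bounded density near $\pm1$.

We call a state *symmetric* if $g$ is even in the rotating frame. We call it *unimodal* if, for some $\mu$, the distribution consists of a possible atom at $\mu$ and a density that is nondecreasing below $\mu$ and nonincreasing above it.

#### Collective Phase Response Curves

A pulse given at mean phase $\psi$ moves each cell from $\phi$ to $\phi+\epsilon Q(\psi+\phi)$. Write $KZ=1+\epsilon\zeta(t)$ to first order, and identify $\mathbb C$ with $\mathbb R^2$. The linearized dynamics is

$$\zeta=F+\mathcal K*\zeta. \tag{2}$$

Here $F$ is the response of $KZ$ to the pulse with the mean field held fixed. The real $2\times2$ matrix $\mathcal K(t)$ gives the corresponding response $\mathcal K(t)\xi$ to a field impulse $\xi$, that is, to the kick $\operatorname{Im}(\xi e^{-i\phi})$.

Let hats denote Laplace transforms, and put $E(\lambda)=I-\hat{\mathcal K}(\lambda)$. Following the spectral criterion of [14], we call the state *stable* if the only zero of $\det E$ in $\operatorname{Re}\lambda\ge0$ is a simple zero at the origin.

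The collective PRC per unit pulse strength is

$$\Delta_\infty(\psi)=\lim_{\lambda\downarrow0}\lambda\operatorname{Im}\hat\zeta(\lambda).$$

It equals $\lim_{t\to\infty}\operatorname{Im}\zeta(t)$ whenever that limit exists, so it includes both the prompt and the relaxation shift. By linearity and rotational symmetry, each harmonic of $Q$ is treated separately. We define $f_1$ as the amplitude of $\Delta_\infty$ when $Q=\sin$.

### Limits on the First Harmonic

**Theorem 1.** *Every stable symmetric state, with any $D\ge0$, satisfies*

$$f_1\ge\max\big(R,\,1/\sqrt2\big).$$

*For each $R\in(0,1]$, the right side is the infimum of $f_1$ over stable symmetric states with coherence $R$ and $D=0$.*

**Theorem 2.** *For every $\delta>0$ there is a constant $c_\delta>0$ such that every stable unimodal state, with any $D\ge0$, satisfies*

$$f_1\ge\frac{\pi-\delta}{\log(1/R)+c_\delta}.$$

**Theorem 3.** *For all sufficiently small $R$ there are stable unimodal states, with $D=0$ and an atom at the mode, such that*

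$$f_1=\frac{\pi+o(1)}{\log(1/R)}\qquad(R\to0).$$

*In these states $\zeta(t)$ converges for every continuous $Q$. If $Q_1$ denotes the first harmonic of $Q$, then as $R\to0$,*

$$\Delta_\infty(\psi)\to(Q-Q_1)(\psi+\pi/2)\quad\text{uniformly in }\psi .$$

### A Single Cell in a Steady Field

For $D>0$ and $h=1$, the stationary moments $Z_n=\langle e^{in\phi}\rangle$ are the decaying solution of

$$Z_{n-1}-Z_{n+1}=2(nD-i\omega)Z_n,\qquad Z_0=1 .$$

This recurrence is classical [15]. We use it in two forms.

#### Resolvent Form

On $\ell^2(\{1,2,\dots\})$, let $\mathsf N=\operatorname{diag}(1,2,\dots)$. Let $\mathsf T$ have entries $\frac12$ next to the diagonal and zeros elsewhere, so that $\|\mathsf T\|=1$. Put $y_n=2(-i)^nZ_n$. The recurrence becomes $\mathsf Ly=e_1$, with $\mathsf L=\omega+iD\mathsf N-\mathsf T$, and $M=\frac i2y_1$. Since $\mathsf L^T=\mathsf L$,

$$M=\tfrac i2y^T\mathsf Ly,\qquad M_\omega=-\tfrac i2y^Ty,\qquad M_D=\tfrac12y^T\mathsf Ny. \tag{3}$$

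The identity $y^*\mathsf Ly=\bar y_1$ gives

$$2C=D\,y^*\mathsf Ny,\qquad 2S=y^*(\omega-\mathsf T)y. \tag{4}$$

#### Series Form

Put $\kappa=h/D$ and $x=\omega/D$. By reflection we may take $x\ge0$. The Bessel recurrence gives $M=I_{1-ix}(\kappa)/I_{-ix}(\kappa)$. The product and Wronskian formulas [16, Eqs. 10.31.3 and 10.28.1] give

$$|I_{-ix}(\kappa)|^2=\frac{\sinh\pi x}{\pi x}\,G,\qquad \kappa\operatorname{Im}\frac{\partial_\kappa I_{-ix}}{I_{-ix}}=-\frac xG,$$

where

$$G=\sum_{k\ge0}t_k,\qquad t_0=1,\qquad \frac{t_k}{t_{k-1}}=\Big(1-\frac1{2k}\Big)\frac{\kappa^2}{k^2+x^2}. \tag{5}$$

Regard $k$ as a random integer with probabilities $p_k=t_k/G$. Let $m$ and $V$ be its mean and variance, and set

$$J=\mathbb E\frac1{k+1},\qquad v=xp_0,\qquad \Sigma=x-v,\qquad u=\frac\kappa{\sqrt2}.$$

Then $\kappa\,\partial_\kappa\log I_{-ix}=m-iv$ and $\kappa M=m+i\Sigma$.

Let a prime denote $\frac\kappa2\partial_\kappa$ at fixed $x$, so that $u'=u/2$ and $t_k'=kt_k$. Bessel's equation becomes

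$$2(m-iv)'=\kappa^2-x^2-(m-iv)^2. \tag{6}$$

Together with the series, this yields

$$\begin{gathered}m'=V=u^2-\tfrac12(x^2+m^2-v^2),\qquad v'=-mv,\\ V'=u^2-mV-mv^2,\qquad J'=1-(m+1)J.\end{gathered}\tag{7}$$

Summing $(k^2+x^2)p_k$ over $k\ge1$ with (5) gives $V+m^2+x^2(1-p_0)=2u^2-u^2J$. By (7) it follows that

$$u^2J=V+v\Sigma,\qquad |M|^2=1-J. \tag{8}$$

Write $U=\kappa\partial_xM=-\rho+i\sigma$, which equals $M_\omega$ at $h=1$. Differentiating (6) in $x$ gives

$$U'=-(m-iv)U+i\kappa M,\qquad\text{and so}\qquad \sigma'=m(1-\sigma)-\rho v. \tag{9}$$

The ratios in (5) decrease with $x$, so $k$ decreases stochastically with $x$. Hence $p_0$ and $J$ increase with $x$. This gives the first two of the inequalities

$$\sigma\le1-p_0<m,\qquad m\rho\ge\Sigma\sigma,\qquad m^2v\le\Sigma V. \tag{10}$$

The third follows from the Cauchy–Schwarz inequality $m^2\le(1-p_0)(V+m^2)$.

**Lemma 1.** *Let $h=1$ and $D>0$.*

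*(a) $C\ge0$, $|M_\omega|\le C/D$ and $|DM_D|\le C$.*

*(b) $S$ has the sign of $\omega$, and $|M|$ is nonincreasing in $|\omega|$. For $|\omega|>1$ we have $|M|\le|\omega|-\sqrt{\omega^2-1}$.*

*(c) For $\omega\ge1$ we have $|M+(\omega-1)M_\omega|\le S+C$.*

*(d) As $D\to0$, $M\to\sqrt{1-\omega^2}+i\omega$ uniformly on $[-1,1]$, and $M_\omega$ stays bounded on compact subsets of $(-1,1)$.*

*Proof.* Part (a) follows from (3) and (4).

The first two claims in (b) follow from $S=\omega(1-p_0)$ and (8). For the third, expand $\mathsf L^{-1}$ in powers of $\mathsf T$ and use $|\omega+inD|\ge|\omega|$. The resulting majorant is the value of $|M|$ at $D=0$.

For (c), Eq. (3) gives

$$M+(\omega-1)M_\omega+DM_D=\tfrac i2y^T(1-\mathsf T)y .$$

The matrix $1-\mathsf T$ is real and positive semidefinite. The modulus is therefore at most $\frac12y^*(1-\mathsf T)y\le S$. Now apply (a).

For (d), let $\kappa\to\infty$ with $x\le\kappa$. Each ratio in (5) has lower limit at least $1-\frac1{2k}$, and $\sum_n\prod_{k\le n}(1-\frac1{2k})$ diverges. Hence each $p_k$ tends to zero uniformly in $x$, and so does $J$. The convergence of $M$ follows from $S=\omega(1-p_0)$, Eq. (8) and $C\ge0$. Finally, $U\to0$ as $\kappa\to0$, so (9) gives

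$$|U(\kappa)|\le2\int_0^\kappa\exp\Big(-2\int_s^\kappa C(s_1,x)\,ds_1\Big)ds .$$

If $x\le(1-\delta)\kappa$ and $\kappa$ is large, then $C\ge c(\delta)>0$ for $s_1\in[(1-\delta/2)\kappa,\kappa]$. Thus $|U|\le1/c+2\kappa e^{-c\delta\kappa}$, which is bounded. ∎

For $D=0$, parts (b) and (c), the latter with $\omega>1$, follow from the explicit formula for $M$.

### Components of the Collective Response

**Lemma 2.** *Put $A=\int(M-M_h)\,dg$ and $B=\int M_\omega\,dg$. As $\lambda\downarrow0$, the columns of $E(\lambda)$ are $KA+o(1)$ and $\lambda KB+o(\lambda)$. In a stable state,*

$$f_1=\frac{R\,|A|}{|\operatorname{Im}(\bar AB)|}. \tag{11}$$

*Proof.* The time integral of an impulse response is the derivative of the stationary value. Hence $\hat{\mathcal K}(\lambda)1\to K\int M_h\,dg$.

A perturbation $i\theta(t)$ rotates the field through $\theta(t)$. In the frame that follows the field, it acts as a change $-\dot\theta$ in every frequency. Hence $\hat{\mathcal K}(\lambda)i=i-\lambda K\int\hat r\,dg$, where $r$ is the response of one cell to a uniform kick and $\hat r(0)=M_\omega$.

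We must justify these limits under the integral. For $D>0$, perturbations $z_n$ of the moments satisfy

$$\frac d{dt}\sum_{n\ge1}\frac{|z_n|^2}n=-2D\sum_{n\ge1}n|z_n|^2 .$$

For the kicks just used, the initial value of $\sum|z_n|^2/n$ is $O(1+\sum n|Z_n|^2)=O(1+1/D)$ by (4). The responses therefore decay exponentially, uniformly in $\omega$.

For $D=0$, the stationary laws are Poisson kernels or point masses. Their means in a field $H$ obey the exact equation $\dot z=i\omega z+\frac12(H-\bar Hz^2)$ [6]. Linearizing gives, for real $\lambda>0$,

$$\hat{\mathcal K}(\lambda)\xi=\frac K2\int\frac{\xi-M^2\bar\xi}{\lambda+W}\,dg,\qquad \hat r=\frac{iM}{\lambda+W}. \tag{12}$$

Dominated convergence applies because $|\lambda+W|\ge|1-\omega^2|^{1/2}$.

For $Q=\sin$, the pulse is the field impulse $\xi=-e^{-i\psi}$. Thus $\hat\zeta=(E^{-1}-I)\xi$. Stability gives $\operatorname{Im}(\bar AB)\ne0$, and Cramer's rule gives $\Delta_\infty=R\operatorname{Im}(\bar A\xi)/\operatorname{Im}(\bar AB)$. ∎

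### Symmetric Populations

#### A Single-Cell Inequality

A cell locked far from the mean phase adds little to the response, and it also destabilizes the collective amplitude. The next lemma compares these two effects at every noise level.

**Lemma 3.** *Let $\beta=\max(u-1,0)/(2u)$ for $D>0$, and $\beta=\frac12$ for $D=0$. Then*

$$C-\frac\beta2\,(C-C_h)\ge\frac{S_\omega}{\sqrt2} \tag{13}$$

*for all $\omega$, except $\omega=\pm1$ when $D=0$.*

*Proof.* First let $D=0$. For locked cells, (13) reads $C/2+1/(4C)\ge1/\sqrt2$. For drifting cells the left side is zero and $S_\omega<0$.

Now let $D>0$. Since $C-C_h=2(m-V)/\kappa$, it suffices to show that

$$\Phi=(1-\beta)m+\beta V-u\sigma>0 .$$

We fix $x\ge0$ and increase $\kappa$ from zero.

*Step 1: $V\ge m-m^2/4$.* Let $X=V-m+m^2/4$. By (7),

$$X'=\tfrac12m(m-V)+\tfrac12(x^2-v^2)-mv^2 .$$

If $X<0$ then $V<m$, and (10) gives $mv^2\le v\Sigma\le\frac12(x^2-v^2)$. So $X'>0$ wherever $X<0$. Since $X\to0$ as $\kappa\to0$, the function $X$ is never negative.

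*Step 2: lower bounds for $J$.* Suppose that $c_0<1$, $c_1>0$ and $(c_0-2c_1)^2<3c_1(1-c_0)$. The function $J+c_1m$ starts at $1$. Wherever it equals $c_0$, Eq. (7) and Step 1 give

$$(J+c_1m)'\ge(1-c_0)-(c_0-2c_1)m+\tfrac34c_1m^2>0 .$$

Hence it stays above $c_0$. Two choices of $(c_0,c_1)$, together with Jensen's inequality, give

$$J\ge\frac45-\frac{2m}9,\qquad J\ge\frac7{10}-\frac m6,\qquad J\ge\frac1{m+1}. \tag{14}$$

*Step 3: the first zero of $\Phi$.* For $u\le1$ we have $\Phi>0$ by (10). Suppose that $\Phi$ first vanishes at some $u>1$. There $\Phi'\le0$ and $u\sigma=(1-\beta)m+\beta V$. Eqs. (7) and (9) then give

$$\begin{aligned}\Phi'={}&(1-\beta)m^2-um+\beta u^2+\big(1-\tfrac32\beta+\beta'\big)V\\&-\big(\tfrac12(1-\beta)+\beta'\big)m+v(u\rho-\beta mv).\end{aligned}$$

By (10),

$$u\rho\ge\frac{\Sigma\,u\sigma}m=(1-\beta)\Sigma+\frac{\beta\Sigma V}m\ge(1-\beta)\Sigma+\beta mv .$$

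Using (8) and $\beta'=1/(4u)$, we obtain $4u\Phi'\ge\Pi$, where

$$\Pi=2(u+1)m^2-(4u^2+u+2)m+2u^2(u-1)+2(u+1)u^2J+(2-u)V .$$

We show that $\Pi>0$ in three ranges of $u$.

For $1\le u\le2$, Step 1 and the first bound in (14) give

$$\Pi\ge\frac{9u+6}4m^2-\frac{2u}9(2u^2+20u+9)\,m+\frac25u^2(9u-1).$$

The discriminant is negative if $10(2u^2+20u+9)^2<81(9u+6)(9u-1)$. Since $2u^2\le6u-4$ in this range, it is enough that $199u^2-1045u+736<0$. This convex polynomial equals $-110$ at $u=1$ and $-558$ at $u=2$.

For $u\ge2$, put $s=m-u$. Eq. (8) gives $V\le u^2J$, so

$$\Pi\ge2(u+1)s^2+(3u-2)s-u(u+2)+(u+4)u^2J .$$

For $2\le u\le\frac94$, insert the second bound in (14). The coefficient of $s$ becomes $3u-2-u^2(u+4)/6$, which lies in $[-1,0]$. The constant term becomes $u(-u^3/6+u^2/30+9u/5-2)$. The bracket is concave and exceeds $0.3$ at both endpoints. Hence $\Pi\ge6s^2-|s|+0.6>0$.

For $u\ge\frac94$, the third bound in (14) gives $J\ge\frac1{u+1}-\frac s{(u+1)^2}$. Therefore

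$$\Pi\ge2(u+1)s^2+\Big[2(u-2)+\frac{5u+2}{(u+1)^2}\Big]s+\frac{u(u-2)}{u+1}.$$

The fraction in the bracket is at most $\frac43$. The discriminant is thus at most $\frac{16}9-\frac{32}3(u-2)-4(u-2)^2$, which is negative.

In every case $\Phi'>0$, a contradiction. ∎

#### Proof of Theorem 1

For even $g$, reflection symmetry makes $E$ diagonal, $A$ real and $B$ imaginary. The diagonal entries are real for $\lambda>0$ and tend to $1$ as $\lambda\to\infty$. By stability they are positive. Lemma 2 then gives

$$A=\int(C-C_h)\,dg>0,\qquad \int S_\omega\,dg>0,\qquad f_1=\frac R{\int S_\omega\,dg}.$$

We have $S_\omega\le1$, by (10) or by the explicit formula, so $f_1\ge R$. The number $\beta$ does not depend on $\omega$. Integrating (13) and using $A>0$ gives $f_1\ge1/\sqrt2$.

For sharpness, take $D=0$ and two equal atoms at $\pm\sqrt{1-c^2}$, where $1/\sqrt2<c\le1$. Then $R=c$, and (12) gives

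$$E=\operatorname{diag}\Big(\frac{\lambda+2c-1/c}{\lambda+c},\ \frac\lambda{\lambda+c}\Big).$$

This state is stable and has $f_1=c$, which settles the case $R>1/\sqrt2$.

If $R\le1/\sqrt2$, give these atoms total mass $w$. Give the remaining mass a centered Cauchy distribution of large width $\gamma$, choosing $w$ so that

$$wc+(1-w)M_\gamma=R,\qquad M_\gamma=\sqrt{1+\gamma^2}-\gamma .$$

By residues, the Cauchy part contributes

$$\frac{K(1-w)(\xi-M_\gamma^2\bar\xi)}{2(\lambda+\sqrt{1+\gamma^2})}$$

to (12). As $\gamma\to\infty$ we have $Kw\to1/c$, and $E$ converges uniformly on $\operatorname{Re}\lambda\ge-c/2$ to the matrix above. Rotational symmetry keeps one zero at the origin. By Rouché's theorem the state is stable for large $\gamma$, and $f_1\to c$. Finally let $c\downarrow1/\sqrt2$. ∎

### Skewed Populations

#### Proof of Theorem 2

For real $\tau$ we have $\tau\operatorname{Im}(\bar AB)=\operatorname{Im}[\bar A(\tau B-A)]$. So (11) implies

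$$f_1\ge\frac R{|B|},\qquad f_1\ge\frac{R\,\tau}{|A-\tau B|}\quad(\tau>0). \tag{15}$$

By reflection we may assume that the mode satisfies $\mu\ge0$. Fix $\delta\in(0,\frac14)$ and let $\mathcal I=[-1+\frac\delta2,1-\frac\delta2]$. By Lemma 1(d) there is $D_\delta>0$ such that, for $0\le D<D_\delta$,

$$\begin{gathered}1+|M_\omega|=O_\delta(C)\ \text{ on }\mathcal I,\qquad S\ge1-3\delta\ \text{ on }[1-2\delta,1],\\ \int_{-1+\delta}^{1-\delta}C\,d\omega\ge\frac\pi2-\delta.\end{gathered}\tag{16}$$

If $D\ge D_\delta$, then Lemma 1(a) gives $|B|\le R/D$, so $f_1\ge D_\delta$. Assume from now on that $D<D_\delta$. We write the density as an integral of the indicators of its superlevel intervals, which we call layers.

*Case 1: $\mu\le1-\delta$.* Every layer $[l,r]$ satisfies

$$|M(r)-M(l)|=O_\delta\Big(\int_l^rC\,d\omega\Big).$$

For a layer inside $\mathcal I$ this follows from (16). Any other layer contains a subinterval of $\mathcal I$ of length $\delta/2$, while the left side is at most $2$. An atom at $\mu$ is covered by (16). Hence $|B|=O_\delta(R)$, and $f_1$ is bounded below by a positive constant depending only on $\delta$.

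*Case 2: $\mu>1-\delta$.* Put

$$\tau=\min(\mu,1),\qquad Y=\partial_\omega[(\omega-\tau)M],\qquad S_+=\int_{\omega>0}S\,dg .$$

By (1) and Lemma 1(a), $|A-\tau B|\le|\int Y\,dg|+R$.

On the right of $\tau$ we claim that

$$\Big|\int_{\omega\ge\tau}Y\,dg\Big|\le\int_{\omega\ge\tau}(S+C)\,dg .$$

If $\tau=1$, this is Lemma 1(c). Otherwise $\tau=\mu$, and a layer $[\mu,r]$ contributes at most $(r-\mu)|M(r)|\le\int_\mu^r|M|\,d\omega$ by Lemma 1(b). At an atom $Y=M$. The claim follows from $|M|\le S+C$.

On the left of $\tau$ the layers are intervals $(l,\tau)$, and each contributes at most $(\tau-l)|M(l)|$. If $l\ge1-2\delta$, this is at most $(1-3\delta)^{-1}\int_l^\tau S\,d\omega$. If $l<1-2\delta$, it is at most $2$ by Lemma 1(b), and hence it is $O_\delta(\int_l^\tau C\,d\omega)$. Altogether,

$$|A-\tau B|\le\frac{S_+}{1-3\delta}+O_\delta(R). \tag{17}$$

By (1), $S_+=\int_{\omega<0}|S|\,dg$. Let $g_*$ be the density at $-1+\delta$. The density is at least $g_*$ on $(-1+\delta,1-\delta)$, so $g_*\le R/(\pi/2-\delta)$.

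The range $[-1+\delta,0]$ contributes $O_\delta(R)$ to $S_+$ by (16). The range $\omega<-1/R$ contributes at most $R$ by Lemma 1(b). Between them the density is at most $g_*$, and $|S|\le1/(2|\omega|)+O(|\omega|^{-3})$. Therefore

$$S_+\le\frac{R\log(1/R)}{\pi-2\delta}+O_\delta(R).$$

With (15) and (17) this gives

$$f_1\ge\frac{(1-\delta)(1-3\delta)(\pi-2\delta)}{\log(1/R)+O_\delta(1)} .$$

Renaming $\delta$, and enlarging $c_\delta$ to cover the other cases, proves the theorem. ∎

#### Proof of Theorem 3

The last proof suggests the extremal shape: a cluster near the edge of locking, balanced by a long plateau of slow cells.

*Construction.* Fix $\eta\in(0,1)$ and put $a=1-\eta$. Let $n$ be a large real number, and put $\ell=n^2$ and $L=\ell e^n$. Constants below may depend on $\eta$.

Choose a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Let $b(\omega)=\chi(\omega/\ell)$ for $\omega\ge0$ and $b(\omega)=\chi(-\omega/L)$ for $\omega\le0$. Set $D=0$ and define

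$$K\,dg=w\,\delta_{\sin\varphi}+\frac{2a}\pi b(\omega)\,d\omega,\qquad we^{i\varphi}=\eta-\frac{2ai}\pi\int Sb\,d\omega ,$$

where $w>0$ and $K$ is the total mass of the measure.

The distribution $g$ is unimodal. Since $\int C\,d\omega=\pi/2$, we have $K\int M\,dg=1$. It therefore defines a rotating state with $R=1/K$. We also have $S=1/(2\omega)+O(|\omega|^{-3})$ and $\operatorname{p.v.}\int b(\omega)\,d\omega/\omega=-n$. Hence

$$we^{i\varphi}=\eta+\frac{ian}\pi+O(\ell^{-2}),\qquad \log(1/R)=n+O(\log n). \tag{18}$$

In particular $\varphi\to\pi/2$. By continuity in $n$, all sufficiently small $R$ occur.

*Response of the plateau.* Write its contribution to (12) as $k_1(\lambda)\xi+k_2(\lambda)\bar\xi$. We compare it with the response of an incoherent plateau,

$$k_0(\lambda)=\frac a\pi\int\frac{b(\omega)\,d\omega}{\lambda-i\omega}.$$

The function $W$ extends holomorphically to $\operatorname{Im}\omega>0$, with $\operatorname{Re}W>0$ and $M=W+i\omega=O(1/|\omega|)$. By Cauchy's theorem, for $\operatorname{Re}\lambda>0$ both

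$$\frac1{\lambda+W}-\frac1{\lambda-i\omega}\qquad\text{and}\qquad\frac{M^2}{\lambda+W}$$

integrate to zero over $\mathbb R$. In $k_1-k_0$ and $k_2$ we may therefore replace $b$ by $b-1$, which vanishes on $[-\ell,\ell]$. Changing variable from $\omega$ to $\nu$ puts these two functions in the form $\frac a\pi\int q_j(\nu)(\lambda-i\nu)^{-1}d\nu$, where

$$q_1=\big(b(\omega(\nu))-1\big)\frac{d\omega}{d\nu}-\big(b(\nu)-1\big),\qquad q_2=\big(1-b(\omega(\nu))\big)M^2\frac{d\omega}{d\nu}.$$

Both $q_j$ are supported in $|\nu|\ge\ell/2$. Their $k$th derivatives are $O(|\nu|^{-2-k})$ uniformly in $n$, because $\omega(\nu)=\nu\sqrt{1+\nu^{-2}}$ and $b^{(k)}=O(|\omega|^{-k})$. Their Fourier transforms are thus $O(\ell^{-1}(1+\ell t)^{-3})$.

It follows that $k_1-k_0$, $k_2$ and their first derivatives are $O(\ell^{-2})$ throughout $\operatorname{Re}\lambda\ge0$. Since $b$ is smooth and compactly supported, it also follows that $\int(1+t)\|\mathcal K(t)\|\,dt<\infty$.

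*Stability.* Let $P(\lambda)$ be the identity minus the plateau's part of $\hat{\mathcal K}$. In the unitary coordinates $(\xi,\bar\xi)/\sqrt2$,

$$P=\operatorname{diag}\big(1-k_0(\lambda),\ 1-\overline{k_0(\bar\lambda)}\big)+O(\ell^{-2}).$$

The real part of $k_0$ is $a$ times the Poisson integral of $b$, so it is at most $a$. Hence $\|P^{-1}\|\le2/\eta$ on the closed right half-plane. Integration by parts gives

$$\frac{dk_0}{d\lambda}=\frac a{\pi i}\int\frac{db(\omega)}{\lambda-i\omega},$$

so $dP/d\lambda=O(1/\ell)$ for $|\lambda|\le\ell/2$. Also $k_0(0)=a-ian/\pi$. Thus $P(0)$ is multiplication by $we^{i\varphi}$, up to an error $O(\ell^{-2})$.

Let $c=\cos\varphi>0$, and let $\mathbf t\in\mathbb R^2$ be the unit vector $ie^{i\varphi}$. Adding the cluster's contribution to (12) gives

$$E=P-\frac{w\,\mathbf t\mathbf t^T}{\lambda+c},\qquad \det E=\frac{\Theta(\lambda)\det P}{\lambda+c},\qquad \Theta(\lambda)=\lambda+c-w\,\mathbf t^TP^{-1}\mathbf t .$$

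The last term of $\Theta$ is $O(n)$, so $\Theta$ has no zero with $|\lambda|\ge\ell/2$. On the half-disc $|\lambda|\le\ell/2$ we have $d\Theta/d\lambda=1+O(1/n)$. Lemma 2 gives $E(0)i=0$, so $\Theta(0)=0$. Hence $\Theta(\lambda)=\lambda(1+O(1/n))$ on the half-disc, and the state is stable.

The relation $E(0)i=0$ also says that $wP(0)^{-1}\mathbf t=i$. The formula for the inverse of a rank-one perturbation now gives

$$\lim_{\lambda\to0}\lambda E^{-1}\xi=i\,\big(1+O(1/n)\big)\,\mathbf t^TP(0)^{-1}\xi, \tag{19}$$

where the factor in parentheses is real and independent of $\xi$.

*The first harmonic.* For $Q=\sin$ we apply (19) with $\xi=-e^{-i\psi}$. By (18),

$$f_1=\frac{1+O(1/n)}w=\frac{\pi+o(1)}{(1-\eta)\log(1/R)}. \tag{20}$$

*The other harmonics.* Let $Q$ be continuous with $\|Q\|_\infty\le1$. With the field held fixed, a cell locked at phase $\phi$ responds by $ie^{i\phi}Q(\psi+\phi)e^{-t\cos\phi}$. The cluster therefore contributes $(w/c)Q(\psi+\varphi)\mathbf t$ to $\int_0^\infty F\,dt$. The locked part of the plateau contributes $O(1)$, since $(1-\omega^2)^{-1/2}$ is integrable.

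For a drifting cell, the kick is a time advance of $\epsilon Q/\dot\phi$. Its response is $d\Gamma/dt$, where

$$\Gamma(t)=\Big\langle\frac{Q(\psi+\phi_0)}{\omega-\sin\phi_0}\,\big(e^{i\phi_t}-M\big)\Big\rangle .$$

Both $\Gamma$ and $d\Gamma/dt$ are Fourier series in $\nu t$ with no constant term. We have

$$\langle|e^{i\phi}-M|^2\rangle\le2|\nu|,\qquad \langle\dot\phi^2\rangle=\nu\omega,\qquad |\dot\phi|\ge|\omega|-1 .$$

By Parseval and Cauchy–Schwarz, the absolute sums of their coefficients are $O((|\omega|-1)^{-3/4})$ near $|\omega|=1$, and locally bounded elsewhere. These bounds are integrable against $b$. The Riemann–Lebesgue lemma shows that $F(t)\to0$ and that $\int_0^tF$ converges. The drifting cells contribute $-\frac{2a}\pi\int_{|\omega|>1}\Gamma(0)\,b\,d\omega$ to the limit.

For large $|\omega|$ the stationary density is $1/(2\pi)+O(1/|\omega|)$, so

$$\Gamma(0)=\frac1{2\pi\omega}\int_0^{2\pi}Q(\psi+\phi)e^{i\phi}\,d\phi+O(\omega^{-2}).$$

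If $Q_1=0$, the leading term vanishes, and the whole plateau contributes $O(1)$ uniformly in $n$ and $\psi$. We have $(w/c)\,\mathbf t^TP(0)^{-1}\mathbf t=1$ and $\|P(0)^{-1}\|=O(1/n)$. Applying (19) to $\xi=\int_0^\infty F\,dt$ gives

$$\Delta_\infty(\psi)=Q(\psi+\varphi)+O(1/n)\qquad\text{if }Q_1=0. \tag{21}$$

*Convergence in time.* Consider the algebra of constants plus Laplace transforms of $L^1(0,\infty)$ functions. By the Paley–Wiener theorem [17, Ch. 2], an element is invertible if its constant is nonzero and it has no zero in $\operatorname{Re}\lambda\ge0$.

The kernel $\mathcal K$ has a finite first moment and $\det E(0)=0$. So $(1+1/\lambda)\det E$ belongs to this algebra, and by stability it is invertible. The entries of $\frac\lambda{\lambda+1}E^{-1}$ therefore belong to the algebra as well. Thus $\zeta$ is the convolution of a finite measure with the bounded convergent function $F(t)+\int_0^tF$, and it converges.

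Eqs. (20) and (21) prove the theorem when we let $\eta\to0$ sufficiently slowly as $R\to0$. ∎

### Two Population Case and Seasonal Effects

Consider the ventral and dorsal populations of [4], with light reaching only the ventral cells. Suppose that they share $g$ and $D$, and that $K_{vv}+K_{dv}=K_{dd}+K_{vd}=K$ with $K_{vd},K_{dv}>0$. Each state above then gives a two-population state with zero phase gap. Its linearization is

$$\begin{aligned}\zeta_v&=F+\mathcal K*\big[\zeta_v+\tfrac{K_{dv}}K(\zeta_d-\zeta_v)\big],\\ \zeta_d&=\mathcal K*\big[\zeta_d+\tfrac{K_{vd}}K(\zeta_v-\zeta_d)\big].\end{aligned}$$

Put $\alpha=K_{vd}/K_{dv}$. The average $(\alpha\zeta_v+\zeta_d)/(1+\alpha)$ solves (2) with forcing $\alpha F/(1+\alpha)$. If the two populations realign after the pulse, their common shift is exactly $\frac\alpha{1+\alpha}\Delta_\infty$. This is the coupling factor that [4] obtains with frozen amplitudes.

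Under these assumptions, a stable symmetric clock has first-harmonic gain at least

$$\frac\alpha{1+\alpha}\,\max\big(R,1/\sqrt2\big).$$

A gain $f<1/\sqrt2$ relative to a single sensing cell therefore forces $\alpha\le\sqrt2f/(1-\sqrt2f)$, whatever the noise level and however large the dispersion.

## Discussion

Reduced models attribute a large loss of light response under dispersion to the higher harmonics of the cellular PRC. For stable symmetric populations, Theorem 1 supports this view without an ansatz, since at least $1/\sqrt2$ of the first harmonic always remains. The predicted amplification at low coherence does not hold in the same generality. The gain can stay arbitrarily close to $1/\sqrt2$ however small $R$ is.

For skewed populations the picture can be reversed. At the same small coherence, a Cauchy population has $f_1\sim1/(2R)$, while the population of Theorem 3 has $f_1\sim\pi/\log(1/R)$. Both are unimodal, so no formula in $R$ alone can describe this class, even to within a constant factor. In particular, the rule of thumb can fail for a purely sinusoidal cellular PRC. Theorem 2 shows that strong screening by a unimodal population requires exponentially small coherence. Our example marks the limit of the model and is not a fit to the suprachiasmatic nucleus.

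Several cases remain open. We have not determined the best constant for distributions that are both symmetric and unimodal, or the worst case for distributions that are neither. The two-population statement assumes a zero phase gap. Finite pulses, finite populations and non-sinusoidal coupling are also outside these results.

## References

1. Pittendrigh, C. S., Kyner, W. T. & Takamura, T. The amplitude of circadian oscillations. *J. Biol. Rhythms* **6**, 299–313 (1991).
2. Abraham, U. et al. Coupling governs entrainment range of circadian clocks. *Mol. Syst. Biol.* **6**, 438 (2010).
3. VanderLeest, H. T., Rohling, J. H. T., Michel, S. & Meijer, J. H. Phase shifting capacity of the circadian pacemaker determined by the SCN neuronal network organization. *PLoS One* **4**, e4976 (2009).
4. Hannay, K. M., Forger, D. B. & Booth, V. Seasonality and light phase-resetting in the mammalian circadian rhythm. arXiv preprint (2019).
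5. Kawamura, Y., Nakao, H., Arai, K., Kori, H. & Kuramoto, Y. Collective phase sensitivity. *Phys. Rev. Lett.* **101**, 024101 (2008).
6. Ott, E. & Antonsen, T. M. Low dimensional behavior of large systems of globally coupled oscillators. *Chaos* **18**, 037113 (2008).
7. Kawamura, Y. et al. Phase synchronization between collective rhythms of globally coupled oscillator groups: noiseless non-identical case. arXiv:1007.5161 (2010).
8. Levnajić, Z. & Pikovsky, A. Phase resetting of collective rhythm in ensembles of oscillators. *Phys. Rev. E* **82**, 056202 (2010).
9. Hannay, K. M., Booth, V. & Forger, D. B. Collective phase response curves for heterogeneous coupled oscillators. *Phys. Rev. E* **92**, 022923 (2015).
10. Terada, Y. et al. A role of asymmetry in linear response of globally coupled oscillator systems. arXiv:1802.08383 (2018).
11. Mirollo, R. E. & Strogatz, S. H. The spectrum of the locked state for the Kuramoto model of coupled oscillators. *Physica D* **205**, 249–266 (2005).
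12. Verwoerd, M. & Mason, O. Global phase-locking in finite populations of phase-coupled oscillators. arXiv:0709.1558 (2007).
13. Strogatz, S. H., Mirollo, R. E. & Matthews, P. C. Coupled nonlinear oscillators below the synchronization threshold: relaxation by generalized Landau damping. *Phys. Rev. Lett.* **68**, 2730–2733 (1992).
14. Dietert, H., Fernandez, B. & Gérard-Varet, D. Landau damping to partially locked states in the Kuramoto model. arXiv:1606.04470 (2016).
15. Risken, H. *The Fokker–Planck Equation*, 2nd edn, Ch. 11 (Springer, 1989).
16. Olver, F. W. J. et al. (eds) *NIST Handbook of Mathematical Functions* (Cambridge University Press, 2010).
17. Gripenberg, G., Londen, S.-O. & Staffans, O. *Volterra Integral and Functional Equations* (Cambridge University Press, 1990).
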